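\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,mathtools,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\BR}{BR}
\DeclareMathOperator{\CB}{CB}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\supp}{supp}
\newcommand{\vlo}{\underline{v}}
\newcommand{\vhi}{\overline{v}}

\title{Reputation by Inception:\\ Mixed Stackelberg Payoffs without Commitment Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
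\maketitle

\begin{abstract}
A patient player who faces short-run opponents secures his mixed Stackelberg payoff in every Nash equilibrium, provided they suspect that he is an automaton programmed to randomize. We settle whether uncertainty about ordinary stage rewards can replace the automaton. It can, even though no reward function makes a mixed action strictly dominant. When the player's actions are statistically identified, one rational type with arbitrarily small prior probability suffices. Its reward is the opponent's regret, which arises from dualizing her best-response polytope. Consequently, under any full-support prior on stage rewards and for generic opponent rewards, the equilibrium payoff of every type converges to its mixed Stackelberg value. We give explicit rates, extend the result to a class of games with unidentified actions and to unichain Markov games, and characterize the mixed actions that a rational type can be forced to play.
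\end{abstract}

\section{Introduction}

A small doubt about a player's nature can decide the outcome of a long interaction \citep{KW,MR}. The benchmark result is due to \citet{FL89,FL92}. Suppose that a patient player faces a sequence of short-run opponents, who think he might be a \emph{commitment type} that repeats a fixed action. Then every Nash equilibrium pays him nearly as much as a public commitment to that action. The best commitment is often mixed, so the full result needs types that randomize with prescribed probabilities.

A pure commitment type has a simple rational counterpart, namely a player who is rewarded only for taking that action. Mixed commitment types have no such counterpart, and this is a long-standing gap in the foundations of the theory; see \citet[Chapter~15]{MS} and \citet{Pei}. We study the resulting question. \emph{If every type maximizes a discounted sum of time-invariant stage rewards, can a small doubt about those rewards guarantee the mixed Stackelberg payoff in every equilibrium?}

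The classical proof does not adapt. An expected-utility maximizer randomizes only when indifferent, so his preferences alone cannot fix his probabilities. Moreover, a player who repeats the Stackelberg mixture may now imitate nobody. He may leave the equilibrium path, where Bayesian updating says nothing about his opponents.

\paragraph{Our Contributions.}
We answer the question affirmatively, starting from two ideas in the inception attacks of \citet{Inception}. First, a fake reward function planted in an opponent's mind can stand in for a commitment. Second, a worst case over a best-response polytope can be handled by dualizing the polytope. That paper plants dominant-strategy rewards, which yield only pure commitments, and uses duality to compute the attacker's reply. We use duality to build the fake reward itself: the planted type is paid the violation of a best-response constraint. Bayesian opponents eventually predict this type, so it earns almost nothing. Since it optimizes, \emph{no} strategy produces a significant violation, on or off the path. This gives the following results.
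\begin{enumerate}
\item With identified actions, one rational type yields the mixed Stackelberg payoff. So does every full-support prior on stage rewards, even an atomless one (Theorem~\ref{thm:main}). A rational type can also match the convergence bound of a commitment type (Proposition~\ref{prop:speed}).
\item With unidentified actions and public short-run actions, each stationary commitment type can be replaced by one rational type, found by linear programming (Theorem~\ref{thm:unidentified}).
\item The Stackelberg result extends to unichain Markov games (Theorem~\ref{thm:markov}).
\item A rational type can be forced to play a given mixed action, whatever other types are present, exactly when that action is a vertex of a best-response polytope (Theorem~\ref{thm:behavior}).
\end{enumerate}

\subsection{Related Work}

\paragraph{Commitment Types.}
\citet{FL92} prove a payoff floor from mixed commitment types, and a payoff ceiling that does not need them. \citet{Gossner} derives such bounds from relative entropy. Our Lemmas~\ref{lem:merge} and~\ref{lem:ceiling} adapt his argument and their ceiling to sets of types, and we claim no novelty for them.

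\paragraph{Rational Types.}
\citet{WY} reproduce commitment plans in finitely repeated games from uncertainty about stage payoffs. Their type spaces use rich hierarchies of beliefs and are built for a given horizon. We use one-sided private information and one common prior for all horizons. \citet{Pei} studies trust games in which every type gains from betrayal. He characterizes the \emph{highest} equilibrium payoffs, which approach the mixed Stackelberg payoff as the lowest gain vanishes. We allow other preferences, treat general stage games, and bound the \emph{lowest} equilibrium payoff.

The closest mechanism appears in games with two long-run players. Building on \citet{Shalev}, \citet{Israeli} shows that without discounting the best doubt to sow is a type whose payoff is the negative of the opponent's. \citet{CT} study the discounted model. In the notation below, the resulting floor is
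\begin{equation}\label{equ:israeli}
\sup_x\,\min\Big\{A(x,y) : B(x,y)\ge \min_{x'}\max_{y'}B(x',y')\Big\}.
\end{equation}
The idea that one type's ceiling gives another type a floor belongs to that literature. However, \eqref{equ:israeli} can fall below even the pure Stackelberg payoff (Example~\ref{ex:product}). Our type is Israeli's opposing type for a shifted matrix, obtained by subtracting one column of $B$ from all columns. The shift changes the incentives of a patient opponent but not those of a myopic one, and it lifts the floor to the Stackelberg value. To our knowledge, the mixed Stackelberg floor had not been obtained for general games from one-sided uncertainty about stage rewards.

\paragraph{Fake Rewards and Learners.}
\citet{Birmpas} and \citet{KN} study misreported rewards that are taken at face value, as in \citet{Inception}. Our opponents are Bayesian and may be almost sure of the truth. The step from low regret to the Stackelberg payoff follows \citet{DSS}. The passage from a Bayesian guarantee to a worst-case one resembles Hart's minimax proof of calibration, reported by \citet{FV}.

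\subsection{Notations}

The long-run player has actions $[n]$ and true reward matrix $A\in[0,1]^{n\times m}$. Each short-run player has actions $[m]$, where $m\ge2$, and a commonly known reward matrix $B\in[0,1]^{n\times m}$. We identify pure actions with vertices of the simplices $\Delta(n)$ and $\Delta(m)$, and write $C(x,y):=x^\top Cy$ for any matrix $C$. Distances between matrices are in the entrywise maximum norm. Let $\BR(x)\subseteq\Delta(m)$ be the set of maximizers of $B(x,\cdot)$. The \emph{best-response polytope} of $j\in[m]$ is
\[
P_j:=\{x\in\Delta(n) : B(x,j)\ge B(x,l)\ \text{ for all } l\in[m]\}.
\]
Actions $(a,b)$ generate a public signal in a finite set $Z$ with law $\rho(a,b)$. We extend $\rho$ bilinearly to mixed actions. Period $t$ has weight $w_t$, where $w_1\ge w_2\ge\dots\ge0$ and $\sum_t w_t=1$. We set $\omega:=w_1$. Thus $\omega=1-\delta$ under discounting and $\omega=1/T$ under $T$-fold repetition.

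\section{Reputation by Inception}\label{sec:model}

\paragraph{Reward Uncertainty.}
The long-run player privately learns his type before play begins. In period $t$, he and a new short-run player simultaneously choose actions $a_t$ and $b_t$. Both see the history $h_t$ of past signals, and he also recalls his own actions. The proofs are unchanged if he sees the past short-run actions too.

\begin{assumption}[Rational Types]\label{assum:types}
A type is a matrix $C\in\Theta:=[-1,1]^{n\times m}$, drawn from a common Borel prior $\mu$. Type $C$ maximizes $\E\sum_t w_tC(a_t,b_t)$. There are no other types.
\end{assumption}

This assumption is in force throughout. We write $\supp\mu$ for the set of types all of whose neighborhoods have positive probability.

\subsection{Game Outcomes for a Fixed Prior}

The short-run players' strategies form a map $\tau$ from public histories to $\Delta(m)$, and we put $y_t:=\tau(h_t)$. For any matrix $C$, define
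\[
V(C):=\max_{\sigma}\ \E^{\sigma,\tau}\sum_t w_tC(a_t,b_t),
\]
where $\sigma$ ranges over the long-run player's strategies. In a \emph{Nash equilibrium}, $\mu$-almost every type $C$ attains $V(C)$. In addition, at every public history of positive probability, $y_t$ is a best response to the conditional law of $a_t$. Equilibria exist for every prior (Appendix~\ref{app:prelim}).

If $A$ has positive prior probability, then $V(A)$ is its equilibrium payoff. Our lower bounds on $V(A)$ do not require this. Every limit below is taken with $\mu$ fixed, along an arbitrary sequence of weights with $\omega\to0$ and an arbitrary choice of equilibria. Hence all limits are uniform over equilibria.

\begin{observation}\label{obs:value}
The function $V$ is $1$-Lipschitz and positively homogeneous. If the long-run player plays $x$ independently in every period and $\bar y:=\E\sum_t w_ty_t$ is the resulting average response, then
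\begin{equation}\label{equ:iid}
C(x,\bar y)\le V(C)\qquad\text{for every matrix } C.
\end{equation}
\end{observation}

\subsection{The Commitment Benchmark}

The \emph{confirmed best responses} to $x$ are the best responses to beliefs that the signals cannot refute:
\[
\CB(x):=\{y : y\in\BR(x')\text{ and }\rho(x',y)=\rho(x,y)\text{ for some }x'\in\Delta(n)\}.
\]
This set contains $\BR(x)$, and the graph of $\CB$ is compact. The lower and upper Stackelberg values of a matrix $C$ are
\[
\vlo(C):=\sup_x\min_{y\in\CB(x)}C(x,y)\qquad\text{and}\qquad \vhi(C):=\max_x\max_{y\in\CB(x)}C(x,y).
\]
Suppose, contrary to Assumption~\ref{assum:types}, that a commitment type playing $x$ has positive probability. Then type $A$ earns at least $\min_{y\in\CB(x)}A(x,y)-o(1)$ in every equilibrium as $\delta\to1$ \citep{FL92,Gossner}.\footnote{Fudenberg and Levine also exclude weakly dominated responses. We use the form of the bound without that refinement.} A dense set of commitment types gives $\vlo(A)$. Our goal is to recover these floors under Assumption~\ref{assum:types}.

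\begin{example}[Product Choice]\label{ex:product}
A firm exerts effort $H$ or $L$, and a customer buys product $h$ or $l$ \citep{MS}. Figure~\ref{fig:example} shows the rewards before division by $3$. The customer strictly prefers $h$ when $H$ has probability above $1/2$. Pure commitment is therefore worth $2$ and mixed commitment is worth $5/2$. The floor \eqref{equ:israeli} is $1$.
\begin{enumerate}
\item Plant the dominant-action type. Let customers buy $h$ until they see $L$, and $l$ afterwards. For $\delta\ge1/2$, both types optimally play $H$ forever. This equilibrium pays the firm only $2$.
\item Plant the regret type instead. The preceding equilibrium breaks, since this type would play $L$ once and then collect $1$ per period by proving the customers wrong. Theorem~\ref{thm:main} shows that every equilibrium now pays the firm $5/2\pm o(1)$.
\end{enumerate}
\end{example}

\begin{figure}[ht]
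\centering
\begin{tabular}{c|c|c|} & $h$ & $l$\\\hline $H$ & $2,3$ & $0,2$\\\hline $L$ & $3,0$ & $1,1$\\\hline\end{tabular}
\hspace{3em}
\begin{tabular}{c|c|c|} & $h$ & $l$\\\hline $H$ & $1$ & $1$\\\hline $L$ & $0$ & $0$\\\hline\end{tabular}
\hspace{3em}
\begin{tabular}{c|c|c|} & $h$ & $l$\\\hline $H$ & $0$ & $1$\\\hline $L$ & $0$ & $-1$\\\hline\end{tabular}
\caption{The true game (left), the dominant-action type (middle), and the regret type (right).}
\label{fig:example}
\end{figure}

\section{Mixed Commitment from Fake Rewards}\label{sec:results}

We first derive a payoff floor for an arbitrary prior. We then choose types that raise this floor to the commitment benchmark. Last, we ask how such types behave. Proofs are in the appendix.

\subsection{Exploiting a Fixed Prior}\label{subsec:fixed}

Fix an equilibrium with law $\Prob$ and a Borel set $U\subseteq\Theta$ of positive prior probability. Let $\Prob_U$ and $\E_U$ denote conditioning on the type lying in $U$. Define
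\[
\bar x_t:=\Prob(a_t=\cdot\mid h_t),\qquad x_t:=\Prob_U(a_t=\cdot\mid h_t),\qquad d_t:=\|\rho(x_t,y_t)-\rho(\bar x_t,y_t)\|_1 .
\]
Here $\bar x_t$ is the short-run player's forecast, and $d_t$ is her error in predicting the signal.

\begin{lemma}[Merging]\label{lem:merge}
Suppose $\mu(U)\ge p>0$. Then $y_t\in\BR(\bar x_t)$ holds $\Prob_U$-almost surely, and
\begin{equation}\label{equ:merge}
\E_U\sum_t w_td_t^2\le 2\omega\ln(1/p),\qquad \E_U\sum_t w_td_t\le\sqrt{2\omega\ln(1/p)}.
\end{equation}
If every type in $U$ is within $\eta$ of a matrix $D$, then also
\begin{equation}\label{equ:transfer}
V(D)\le 2\eta+\E_U\sum_t w_tD(x_t,y_t).
\end{equation}
\end{lemma}

So each type faces nearly confirmed best responses in most periods, which caps its value.

\begin{lemma}[Ceiling]\label{lem:ceiling}
For every $C\in\supp\mu$, we have $\limsup V(C)\le\vhi(C)$.
\end{lemma}

Now suppose the long-run player repeats $x$. Any type could have done the same. By \eqref{equ:iid}, each type's ceiling is therefore a linear constraint on the opponents' average response. In the limit, this response lies in
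\[
Y_\mu(x):=\{y\in\Delta(m) : C(x,y)\le\vhi(C)\ \text{ for all } C\in\supp\mu\},
\]
which is a compact convex set containing $\CB(x)$.

\begin{theorem}[Floor]\label{thm:floor}
For every prior $\mu$ and every matrix $D$,
\[
\liminf V(D)\ \ge\ \sup_{x\in\Delta(n)}\ \min_{y\in Y_\mu(x)}D(x,y).
\]
\end{theorem}

\subsection{Choosing the Fake Rewards}\label{subsec:choose}

Theorem~\ref{thm:floor} turns the choice of types into a choice of cutting planes for $Y_\mu(x)$.

\subsubsection{Identified Actions}

\begin{assumption}[Identification]\label{assum:id}
There is a constant $\kappa$ such that $\|x-x'\|_1\le\kappa\|\rho(x,y)-\rho(x',y)\|_1$ for all $x,x'\in\Delta(n)$ and $y\in\BR(x')$.
\end{assumption}

If the long-run action is public, then $\kappa=1$. By compactness, some $\kappa$ exists whenever $\rho(\cdot,y)$ is injective for each $y$ that is a best response to some belief. Under Assumption~\ref{assum:id} we have $\CB=\BR$.

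Let $j$ be a pure best response to $x$. The single inequality $B(x,j)-B(x,y)\le0$ cuts $\BR(x)$ out of the simplex. Dualizing it gives
\[
\min_{y\in\BR(x)}A(x,y)=\max_{\lambda\ge0}\ \min_{l\in[m]}\ \Big[A(x,l)+\lambda\big(B(x,j)-B(x,l)\big)\Big].
\]
The term multiplying $\lambda$ is itself a reward function, and it depends on $x$ only through $j$. We plant it as a type.

\begin{definition}[Regret Type]
For $j\in[m]$, the \emph{regret type} $C^j\in\Theta$ is given by $C^j(a,b):=B(a,j)-B(a,b)$.
\end{definition}

\begin{lemma}[No Regret]\label{lem:regret}
Under Assumption~\ref{assum:id}, suppose the types within $\eta\ge0$ of $C^j$ have prior probability at least $p>0$. Then, in every equilibrium,
\[
V(C^j)\le\xi:=2\eta+\kappa\sqrt{2\omega\ln(1/p)}.
\]
\end{lemma}

Thus the myopic Bayesian opponents jointly act like a no-regret algorithm. Their expected regret relative to $j$ is at most $\xi$ against every strategy, including strategies that no type uses.

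To state a rate, define the margin
\[
\gamma:=\min_{j:\,P_j\neq\emptyset}\ \max_{x\in\Delta(n)}\ \min_{l\ne j}\ C^j(x,l)\ \ge 0 .
\]
We call $B$ \emph{regular} if $\gamma>0$. This says that an action that is ever a best response is sometimes the only one. Almost every $B$ is regular. For regular $B$, Assumption~\ref{assum:id} makes both Stackelberg values equal to the usual mixed Stackelberg value (Appendix~\ref{app:prelim}),
\[
v^*(C):=\max_{j:\,P_j\neq\emptyset}\ \max_{x\in P_j}C(x,j).
\]

\begin{theorem}[Reputation without Commitment Types]\label{thm:main}
Suppose Assumption~\ref{assum:id} holds.
\begin{enumerate}
\item[(a)] If $C^1,\dots,C^m\in\supp\mu$, then $\liminf V(D)\ge\vlo(D)$ for every matrix $D$. For each $D$, one of these $m$ types suffices.
\item[(b)] Let $B$ be regular and let $(x^*,j)$ attain $v^*(A)$. If the types within $\eta$ of $C^j$ have prior probability at least $p>0$, then in every equilibrium
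\[
V(A)\ \ge\ v^*(A)-2\sqrt{\xi/\gamma}.
\]
\item[(c)] If $B$ is regular and $\mu$ has full support, then $\max_{C\in\Theta}|V(C)-v^*(C)|\to0$.
\end{enumerate}
\end{theorem}

In particular, take regular $B$ and the two-point prior with mass $1-p$ on $A$ and mass $p$ on $C^j$. Every equilibrium then pays type $A$ at least $v^*(A)-O\big((\omega\ln(1/p))^{1/4}\big)$. Part (c) shows that the prior need not be tailored to the game.

A commitment type with a strict best response gives a slightly lower limit at the faster rate $O(\omega)$. A shifted regret type does the same.

\begin{proposition}[Matching Rate]\label{prop:speed}
Under Assumption~\ref{assum:id}, suppose $\beta:=\min_{l\ne j}C^j(x,l)>0$. Let $D(a,b):=C^j(a,b)-\frac\beta2\mathbb{I}[b\ne j]$. If the type $D/2$ has prior probability at least $p>0$, then in every equilibrium
\[
V(A)\ \ge\ A(x,j)-2\kappa^2\omega\ln(1/p)/\beta^2 .
\]
\end{proposition}

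\begin{remark}[Comparison]
Against a commitment type playing $x$, a response other than $j$ requires $\kappa d_t\ge\beta$. The entropy estimate \eqref{equ:merge} then gives exactly the bound of Proposition~\ref{prop:speed}, including the constant.
\end{remark}

\subsubsection{Unidentified Actions}

Identification fails in entry and trust games, where an opponent who stays out learns nothing. We now drop it and assume instead that the short-run action is public.

\begin{assumption}[Public Responses]\label{assum:public}
There is a partition $Z=Z_1\cup\dots\cup Z_m$ such that $\rho(a,l)$ is supported on $Z_l$ for all $a$ and $l$.
\end{assumption}

Fix a mixed action $\hat x$. For each $l\in[m]$, we seek a reward on signals that has nonpositive mean on $P_l$ and the largest possible mean at $\hat x$. Dualizing the inequalities of $P_l$ gives the linear program
\begin{equation}\label{equ:lp}
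\begin{aligned}
\max_{g\in[-1,1]^{Z_l},\ \lambda\in\Real^m_{\ge0}}\quad & g\cdot\rho(\hat x,l)\\
\text{s.t.}\quad & g\cdot\rho(a,l)\le\sum_{k\in[m]}\lambda_kC^k(a,l)\qquad\forall a\in[n].
\end{aligned}
\end{equation}
It is feasible and bounded. Let $g_l$ be optimal, and define the type $C_{\hat x}(a,l):=g_l\cdot\rho(a,l)$. Its realized reward depends only on the public signal.

\begin{theorem}[Type Replacement]\label{thm:unidentified}
Under Assumption~\ref{assum:public}, if $C_{\hat x}\in\supp\mu$, then every matrix $D$ satisfies
\[
\liminf V(D)\ \ge\ \min_{y\in\CB(\hat x)}D(\hat x,y).
\]
If $\mu$ has full support, then $\vlo(C)\le\liminf V(C)\le\limsup V(C)\le\vhi(C)$ for all $C\in\Theta$.
\end{theorem}

\subsubsection{Markov Games}

Now let a state $s_t$ in a finite set $S$ start at a fixed $s_1$ and move according to a kernel $q(s'\mid s,a,b)$. States and actions are public. The reward matrices $A_s$ and $B_s$ depend on the state, and types lie in $[-1,1]^{S\times[n]\times[m]}$. Let $P_{s,j}$ denote the best-response polytopes of $B_s$.

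\begin{assumption}[Regular Unichain Game]\label{assum:unichain}
Every $B_s$ has margin at least $\gamma>0$. Every pair of stationary policies induces a Markov chain with a single recurrent class.
\end{assumption}

A player who can commit, with ties broken in his favor, faces a finite Markov decision process. Its actions at $s$ are the pairs $(x,j)$ with $x$ a vertex of $P_{s,j}$. This process is unichain, so its optimal average reward is a constant $v^*$ and its optimality equation has a solution $u\in\Real^S$ \citep[Section~8.4]{Puterman}:
\begin{equation}\label{equ:bellman}
v^*+u(s)=\max_{j:\,P_{s,j}\ne\emptyset}\ \max_{x\in P_{s,j}}Q_s(x,j),\qquad Q_s(a,b):=A_s(a,b)+\sum_{s'}q(s'\mid s,a,b)\,u(s').
\end{equation}
We treat each $(Q_s,B_s)$ as a stage game. Let $(x^*_s,j_s)$ attain the maximum in \eqref{equ:bellman}, let $L:=\max u-\min u$, and define the type $C_s(a,b):=B_s(a,j_s)-B_s(a,b)$.

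\begin{theorem}[Markov Reputation]\label{thm:markov}
Under Assumption~\ref{assum:unichain}, suppose the types within $\eta$ of $C$ have prior probability at least $p>0$. Let $\xi:=2\eta+\sqrt{2\omega\ln(1/p)}$. Then, in every equilibrium,
\[
V(A)\ \ge\ v^*-2(1+L)\sqrt{\xi/\gamma}-\omega L.
\]
If $A$ and $C$ both lie in $\supp\mu$, then $V(A)\to v^*$.
\end{theorem}

\subsection{Making a Rational Type Randomize}\label{subsec:behavior}

We return to repeated games. The types above reproduce the payoff effect of a commitment type. One may also ask for its behavior.

\begin{definition}[Enactment]
A type $C$ \emph{enacts} $\hat x\in\Delta(n)$ if $\E_{\{C\}}\sum_t w_t\|x_t-\hat x\|_1\to0$ for every prior with an atom at $C$.
\end{definition}

This is stronger than matching the action frequencies of $\hat x$. In every equilibrium and in most periods, the type's action must have a law close to $\hat x$ \emph{conditional on the entire public history}.

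\begin{theorem}[Behavior]\label{thm:behavior}
Under Assumption~\ref{assum:id}, some type enacts $\hat x$ if and only if $\hat x$ is a vertex of some $P_j$. In that case, the type can be chosen so that
\[
\E_{\{C\}}\sum_t w_t\|x_t-\hat x\|_1=O\big(\kappa\sqrt{\omega\ln(1/p)}\big),
\]
where $p=\mu(\{C\})$ and the implied constant depends only on $B$ and $\hat x$.
\end{theorem}

\begin{remark}[Stackelberg Types]
The value $v^*(A)$ is always attained at a vertex of some $P_j$. Hence every game with identified actions has a Stackelberg action that a rational type enacts.
\end{remark}

\section{Conclusions}

We showed that the mixed Stackelberg reputation bound needs no behavioral types. Uncertainty about time-invariant stage rewards suffices, because the incentive constraints of a planted type discipline the opponents even off the equilibrium path. Two extensions are not settled here. If the signal neither identifies the long-run action nor reveals the short-run action, then Theorem~\ref{thm:floor} still applies, but we do not know whether rational types always reach $\vlo(A)$. We have also not treated several interacting short-run players in one period. Finally, we do not claim that the exponent $1/4$ in the rate from Theorem~\ref{thm:main} is optimal.

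\appendix

\section{Extended Preliminaries}\label{app:prelim}

\paragraph{Existence of Equilibria.}
The set $\Sigma$ of pure long-run strategies is a countable product of finite sets, so it is compact and metrizable. Following \citet{MW}, we describe the behavior of all types by a probability measure on $\Theta\times\Sigma$ with first marginal $\mu$. These measures form a convex set that is compact under weak convergence. Short-run player $t$ chooses a point of $\Delta(m)^{Z^{t-1}}$.

Each player's ex ante payoff is affine in that player's own choice. It is jointly continuous because the weights are summable. The product of the best-reply correspondences thus has a closed graph and nonempty convex values, on a compact convex subset of a locally convex space. Such a correspondence has a fixed point \citep{Glicksberg}.

At the fixed point, the short-run players optimize at all histories of positive probability. The long-run player can approach the ex ante payoff $\int V\,d\mu$ by partitioning $\Theta$ into small cells and using, on each cell, a strategy that is optimal for one of its points. No type earns more than $V$, so almost every type attains $V$. The same argument applies to Markov games.

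\paragraph{Regularity.}
Let $\gamma_j:=\max_x\min_{l\ne j}C^j(x,l)$. Then $P_j\neq\emptyset$ if and only if $\gamma_j\ge0$, so $B$ is irregular only if some $\gamma_j$ is zero. Adding a constant to column $j$ of $B$ adds that constant to $\gamma_j$. By Fubini's theorem, the irregular matrices form a null set.

Under Assumption~\ref{assum:id} we have $\CB=\BR$, which gives $\vhi=v^*$. Let $B$ be regular, let $(x^*,j)$ attain $v^*(C)$, and let $x^\circ$ attain $\gamma_j$. For $\alpha\in(0,1]$, put $x^\alpha:=(1-\alpha)x^*+\alpha x^\circ$. Since $x^*\in P_j$,
\begin{equation}\label{equ:margin}
C^j(x^\alpha,y)\ge\alpha\gamma\,(1-y(j))\qquad\text{for all } y\in\Delta(m),
\end{equation}
where $y(j)$ is the probability of $j$. So $\BR(x^\alpha)=\{j\}$, and letting $\alpha\to0$ shows that $\vlo(C)=v^*(C)$.

\section{Proofs for Section~\ref{sec:model}}

\subsection{Proof of Observation~\ref{obs:value}}

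Against the fixed $\tau$, a strategy $\sigma$ induces the probability distribution $\nu^\sigma(a,b):=\sum_t w_t\Prob^{\sigma,\tau}(a_t=a,\,b_t=b)$. We have $V(C)=\max_\sigma\sum_{a,b}\nu^\sigma(a,b)C(a,b)$, which is $1$-Lipschitz and positively homogeneous. If $\sigma$ plays $x$ independently in each period, then $a_t$ is independent of $b_t$. Hence $\nu^\sigma=x\bar y^\top$, which gives \eqref{equ:iid}. \qed

\section{Proofs for Section~\ref{subsec:fixed}}

\subsection{Proof of Lemma~\ref{lem:merge}}

We have $\Prob_U\le\Prob/p$ as measures. A public history with positive probability under $\Prob_U$ therefore has positive probability under $\Prob$, and so $y_t\in\BR(\bar x_t)$ there.

Given $h_t$, the action $b_t$ has law $y_t$ and is independent of the type and of $a_t$. The conditional law of the next signal is thus $\rho(x_t,y_t)$ under $\Prob_U$ and $\rho(\bar x_t,y_t)$ under $\Prob$. For every $T$, the chain rule for relative entropy gives
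\[
\sum_{t=1}^T\E_U\KL\big(\rho(x_t,y_t)\,\big\|\,\rho(\bar x_t,y_t)\big)=\E_U\ln\frac{\Prob_U(h_{T+1})}{\Prob(h_{T+1})}\le\ln(1/p).
\]
By Pinsker's inequality, $\sum_t\E_Ud_t^2\le2\ln(1/p)$. Since $w_t\le\omega$, the first bound in \eqref{equ:merge} follows. The second follows from Jensen's inequality, because the weights sum to one.

For \eqref{equ:transfer}, let $C$ denote the random type. We use in turn the Lipschitz property of $V$, the optimality of almost every type, and the closeness of $C$ to $D$:
\[
V(D)\le\eta+\E_UV(C)=\eta+\E_U\sum_tw_tC(a_t,b_t)\le2\eta+\E_U\sum_tw_tD(a_t,b_t).
\]
Finally, $\E_U[D(a_t,b_t)\mid h_t]=D(x_t,y_t)$. \qed

\subsection{Proof of Lemma~\ref{lem:ceiling}}

Fix $\eta>0$. The triples $(x,x',y)$ with $y\in\BR(x')$ and $C(x,y)\ge\vhi(C)+\eta$ form a compact set. By the definition of $\vhi$, the continuous function $\|\rho(x,y)-\rho(x',y)\|_1$ has no zero on this set, so it is bounded away from zero there. Since $C$ is bounded, there is a constant $M$ such that
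\[
C(x,y)\le\vhi(C)+\eta+M\|\rho(x,y)-\rho(x',y)\|_1\qquad\text{whenever } y\in\BR(x').
\]
Let $U$ be the set of types within $\eta$ of $C$, and let $p:=\mu(U)>0$. Apply the last inequality to $(x_t,\bar x_t,y_t)$. Lemma~\ref{lem:merge} gives
\[
V(C)\le\vhi(C)+3\eta+M\sqrt{2\omega\ln(1/p)}.
\]
Neither $M$ nor $p$ depends on the weights or on the equilibrium. Let $\omega\to0$ and then $\eta\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:floor}}

Fix $x$ and a sequence of equilibria with $\omega\to0$. Let $V_k$ be their value functions, and let $\bar y_k$ be the average responses to independent play of $x$. Pass to a subsequence on which $V_k(D)$ tends to its lower limit and $\bar y_k$ tends to some $y$. For each $C\in\supp\mu$, inequality \eqref{equ:iid} and Lemma~\ref{lem:ceiling} give
\[
C(x,y)=\lim_kC(x,\bar y_k)\le\limsup_kV_k(C)\le\vhi(C).
\]
Hence $y\in Y_\mu(x)$. Applying \eqref{equ:iid} to $D$ gives $\lim_kV_k(D)\ge D(x,y)\ge\min_{y'\in Y_\mu(x)}D(x,y')$. \qed

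\section{Proofs for Section~\ref{subsec:choose}}

\subsection{Proof of Lemma~\ref{lem:regret}}

Consider any set $U$ of positive probability, any $k\in[m]$, and any $l$ in the support of $y_t$. Almost surely, $l$ is a best response to $\bar x_t$, so $C^k(\bar x_t,l)\le0$. The entries of $C^k$ lie in $[-1,1]$. Assumption~\ref{assum:id} therefore gives
\begin{equation}\label{equ:key}
C^k(x_t,l)\le\|x_t-\bar x_t\|_1\le\kappa d_t.
\end{equation}
Now let $U$ be the set of types within $\eta$ of $C^j$. Average \eqref{equ:key} over $l\sim y_t$ with $k=j$, and apply \eqref{equ:transfer} and \eqref{equ:merge}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

(a) Since $\CB=\BR$, we have $\vhi(C^j)\le0$. Suppose $C^j\in\supp\mu$ and $x\in P_j$. Every $y\in Y_\mu(x)$ then satisfies $B(x,y)\ge B(x,j)$, so $y\in\BR(x)$. Theorem~\ref{thm:floor} gives
\[
\liminf V(D)\ge\sup_{x\in P_j}\min_{y\in\BR(x)}D(x,y).
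\]
The finitely many polytopes $P_j$ cover $\Delta(n)$. Thus the right-hand side equals $\vlo(D)$ for at least one $j$.

(b) Let the long-run player repeat the action $x^\alpha$ from \eqref{equ:margin}, and let $\bar y$ be the average response. By \eqref{equ:margin}, \eqref{equ:iid} and Lemma~\ref{lem:regret},
\[
\alpha\gamma\,(1-\bar y(j))\le C^j(x^\alpha,\bar y)\le V(C^j)\le\xi.
\]
The entries of $A$ lie in $[0,1]$, so
\[
V(A)\ge A(x^\alpha,\bar y)\ge A(x^\alpha,j)-(1-\bar y(j))\ge v^*(A)-\alpha-\frac{\xi}{\alpha\gamma}.
\]
If $0<\xi\le\gamma$, take $\alpha=\sqrt{\xi/\gamma}$. If $\xi=0$, let $\alpha\to0$. If $\xi>\gamma$, the claimed bound is negative and holds trivially.

(c) For each $C\in\Theta$, part (a), Lemma~\ref{lem:ceiling} and the equality $\vlo=\vhi=v^*$ give $V(C)\to v^*(C)$. Both $V$ and $v^*$ are $1$-Lipschitz and $\Theta$ is compact, so the convergence is uniform in $C$. \qed

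\subsection{Proof of Proposition~\ref{prop:speed}}

Since $\beta\le1$, we have $D/2\in\Theta$. Let $U:=\{D/2\}$. Column $j$ of $D$ is zero. For $l\neq j$ in the support of $y_t$, inequality \eqref{equ:key} and $(\kappa d_t-\beta)^2\ge0$ give
\[
D(x_t,l)\le\kappa d_t-\frac\beta2\le\frac{\kappa^2d_t^2}{2\beta}.
\]
By homogeneity of $V$, \eqref{equ:transfer} with $\eta=0$, and \eqref{equ:merge}, we get $V(D)\le\kappa^2\omega\ln(1/p)/\beta$. Let $\bar y$ be the average response to independent play of $x$. Then
\[
\tfrac\beta2\,(1-\bar y(j))\le D(x,\bar y)\le V(D).
\]
The claim follows from $V(A)\ge A(x,j)-(1-\bar y(j))$. \qed

\subsection{Proof of Theorem~\ref{thm:unidentified}}

Write $C:=C_{\hat x}$, which lies in $\Theta$. We first show that $\vhi(C)\le0$. Let $y\in\CB(x)$ with witness $x'$, and let $l$ be in the support of $y$. Then $x'\in P_l$. Restricting the equality $\rho(x,y)=\rho(x',y)$ to $Z_l$ gives $\rho(x,l)=\rho(x',l)$. Averaging the constraints of \eqref{equ:lp} over $a\sim x'$, we obtain
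\[
C(x,l)=g_l\cdot\rho(x',l)\le\sum_k\lambda_kC^k(x',l)\le0.
\]
Hence $C(x,y)\le0$.

Next, $C(\hat x,l)\ge0$ for every $l$, because $(g,\lambda)=0$ is feasible. We claim that the inequality is strict when $l\notin\CB(\hat x)$. In that case the system
\[
x'\in\Real^n_{\ge0},\qquad\sum_ax'_a\,\rho(a,l)=\rho(\hat x,l),\qquad\sum_ax'_a\,C^k(a,l)\le0\quad\forall k\in[m]
\]
has no solution. Indeed, the equality forces $\sum_ax'_a=1$, so a solution would witness $l\in\CB(\hat x)$. By Farkas' lemma, there are $g\in\Real^{Z_l}$ and $\lambda\ge0$ that satisfy the inequalities of \eqref{equ:lp} and have $g\cdot\rho(\hat x,l)>0$. Scaling $(g,\lambda)$ puts $g$ in $[-1,1]^{Z_l}$ and proves the claim.

Every $y\in Y_\mu(\hat x)$ has $C(\hat x,y)\le0$. It is therefore supported on pure actions in $\CB(\hat x)$, and so $D(\hat x,y)\ge\min_{y'\in\CB(\hat x)}D(\hat x,y')$. Theorem~\ref{thm:floor} gives the first statement. Under full support it applies to every $\hat x$, and Lemma~\ref{lem:ceiling} supplies the upper bound. \qed

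\subsection{Proof of Theorem~\ref{thm:markov}}

Take $(a_t,b_t,s_{t+1})$ as the signal. Then $s_t$ is a function of $h_t$, and $d_t=\|x_t-\bar x_t\|_1$. The proofs of Lemmas~\ref{lem:merge} and~\ref{lem:regret} condition on $h_t$. They therefore apply with $\kappa=1$ and with every matrix evaluated at $s_t$. In particular, $V(C)\le\xi$.

Let $G_s(a,b):=Q_s(a,b)-u(s)$. For each $s$, the entries of $G_s$ lie in an interval of length $1+L$. Under any strategies,
\[
\E\sum_tw_t(G_{s_t}-A_{s_t})(a_t,b_t)=\E\sum_tw_t\big(u(s_{t+1})-u(s_t)\big)=\E\sum_t(w_t-w_{t+1})\big(u(s_{t+1})-u(s_1)\big).
\]
The differences $w_t-w_{t+1}$ are nonnegative and sum to $\omega$. So the expected weighted sums of $G$ and $A$ differ by at most $\omega L$.

\paragraph{Lower bound.}
For each $s$, form $x_s^\alpha$ from $x_s^*$ as in \eqref{equ:margin}, using $B_s$ and $j_s$. Let the long-run player use the stationary policy $(x_s^\alpha)_{s\in S}$, and put $f:=\E\sum_tw_t(1-y_t(j_{s_t}))$. This policy pays type $C$ at least $\alpha\gamma f$. Hence $f\le\xi/(\alpha\gamma)$. By \eqref{equ:bellman} we have $G_s(x_s^*,j_s)=v^*$, and so
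\[
G_s(x_s^\alpha,y)\ge v^*-(1+L)\big(\alpha+1-y(j_s)\big)\qquad\text{for all } y\in\Delta(m).
\]
It follows that $V(A)\ge v^*-(1+L)\big(\alpha+\xi/(\alpha\gamma)\big)-\omega L$. Choose $\alpha$ as in the proof of Theorem~\ref{thm:main}(b), noting that $v^*\le1$.

\paragraph{Convergence.}
If $C\in\supp\mu$, the lower bound applies for every $\eta>0$ and gives $\liminf V(A)\ge v^*$. If $A\in\supp\mu$, let $U$ be the set of types within $\eta>0$ of $A$. Since $y_t$ is a best response to $\bar x_t$ at $s_t$, equation \eqref{equ:bellman} gives $G_{s_t}(\bar x_t,y_t)\le v^*$. Hence $G_{s_t}(x_t,y_t)\le v^*+(1+L)d_t$. By Lemma~\ref{lem:merge},
\[
V(A)\le v^*+2\eta+\omega L+(1+L)\sqrt{2\omega\ln(1/\mu(U))}.
\]
Let $\omega\to0$ and then $\eta\to0$. \qed

\section{Proofs for Section~\ref{subsec:behavior}}

\subsection{Proof of Theorem~\ref{thm:behavior}}

Let $J$ be the set of pure best responses to $\hat x$, let $I:=\{a:\hat x_a=0\}$, and define
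\[
F:=\{x\in\Delta(n) : J\subseteq\BR(x)\text{ and }x_a=0\text{ for all }a\in I\}.
\]
For each $j\in J$, this is the face of $P_j$ defined by the constraints that are tight at $\hat x$. Thus $\hat x$ is a vertex of some $P_j$ if and only if $F=\{\hat x\}$.

\paragraph{Sufficiency.}
Suppose $F=\{\hat x\}$. Define
\[
r_a:=\frac1{|J|}\sum_{l\in J}B(a,l)-\mathbb{I}[a\in I],\qquad C(a,b):=\frac{r_a-B(a,b)}2,\qquad\varphi(x):=r\cdot x-\max_kB(x,k).
\]
Then $C\in\Theta$ and $\varphi\le0$, and $\varphi$ vanishes exactly on $F$. Choose $c>0$ so that $\varphi(x)+c\|x-\hat x\|_1\le0$ at each of the finitely many vertices of the polytopes $P_l$. On each $P_l$ the function $\varphi$ is linear, so the left-hand side is convex there. The inequality therefore holds on all of $\Delta(n)$.

For every $y$ we have $2C(\hat x,y)\ge\varphi(\hat x)=0$. Hence $V(C)\ge0$ by \eqref{equ:iid}. With $U:=\{C\}$, inequality \eqref{equ:key} gives
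\[
2C(x_t,y_t)=\varphi(x_t)+\max_kC^k(x_t,y_t)\le-c\|x_t-\hat x\|_1+\kappa d_t.
\]
By Lemma~\ref{lem:merge},
\[
0\le2V(C)\le-c\,\E_U\sum_tw_t\|x_t-\hat x\|_1+\kappa\sqrt{2\omega\ln(1/p)}.
\]
This proves enactment at the stated rate.

\paragraph{Necessity.}
Suppose $C$ enacts $\hat x$, and take the prior concentrated on $C$. Repeating a Nash equilibrium of the stage game $(C,B)$ after every history is an equilibrium for all weights. So every stage equilibrium has row strategy $\hat x$. Let $(\hat x,y)$ be one, and take any $x\in F$. The support of $x$ lies in that of $\hat x$, so $x$ is a best response to $y$ under $C$. The support of $y$ lies in $J$, so $y\in\BR(x)$. Thus $(x,y)$ is also a stage equilibrium, which forces $x=\hat x$. Hence $F=\{\hat x\}$. \qed

\end{document}
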